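# Second-Order Cone Descriptions of Smooth Positively Curved Convex Bodies for Which SQP Takes Full Newton Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Kato's SQP algorithm for nonlinear second-order cone programs is known to converge quadratically when the Hessian of the Lagrangian is positive definite and the line search accepts unit steps. We ask whether a feasible set can be written as $h(x)\in K^l$ so that both properties hold near the solution for every smooth strongly convex objective. We treat convex bodies in $\Re^n$, $n\ge3$, with smooth positively curved boundary, and smooth nondegenerate descriptions $h$ without auxiliary variables. The Armijo constant is below $1/2$, and the penalty parameter exceeds the multiplier.

Such a description exists if and only if the second fundamental form of the boundary has a conformal immersion into the sphere $S^{l-2}$. It can then be chosen so that the algorithm converges Q-quadratically from every starting point without second derivatives of $h$. The cone $K^4$ suffices in $\Re^3$, and dimension $n^2/2+O(n)$ suffices in general. For $n\ge4$, a generic body requires $l\ge n(n-1)/2+1$, and this bound is attained locally for analytic bodies. If the objectives have a prescribed modulus of convexity and a prescribed bound on the gradient at the solution, then $l=n+2$ suffices.

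## 1 Introduction

Sequential quadratic programming (SQP) was extended to nonlinear second-order cone programming (NSOCP) by Kato [10]. His subproblem linearizes the constraint function and keeps the cone. The local convergence theorem in [10] supposes that the Hessian of the Lagrangian can serve as the positive definite matrix of the subproblem, and that the step size is eventually one.

Each supposition can fail. The rejection of unit steps near a solution is the Maratos effect [13]. It is usually avoided by changing the algorithm, for instance by placing the constraint Hessians in the subproblem constraints, as Fukushima, Luo and Tseng [6] do. As for the first supposition, Diehl, Jarre and Vogelbusch [4] give a nonlinear program whose conic reformulation destroys the superlinear convergence of SQP with convex subproblems. Methods that keep a convex outer structure and drop the inner second derivatives are surveyed in [14]. They generally converge linearly, at a rate governed by the dropped term.

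The example in [4], which is the closest earlier work, shows that the behavior of the algorithm depends on how the feasible set is written. In this paper, we ask whether one description can be good for all strongly convex objectives at once, and how large its cone must be. A description divides the curvature of the boundary between the cone and the constraint function. If the cone receives too much, the Hessian is not positive definite for some objective. If it receives too little, the Maratos effect occurs for some objective. We show that exact balance is a conformal immersion problem. This differs from representability by linear cone constraints with auxiliary variables [17], which is confined to semialgebraic sets.

Our upper bounds on the dimension of the cone follow from classical immersion theorems. The lower bound needs a new argument. The usual count of Taylor coefficients [7] applies to generic metrics. A second fundamental form, however, is locally conformal to the Hessian of a single function, and generic metrics in three or more variables are not Hessian [1]. We prove that generic Hessian metrics in $m\ge3$ variables nevertheless require the same dimension $m(m+1)/2-1$ for local conformal immersion as general metrics. To our knowledge, neither this fact nor the connection with SQP has been noted before.

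Section 2 defines descriptions. Section 3 characterizes the good ones and proves convergence. Section 4 studies the dimension of the cone, and Section 5 concludes.

We write $z=(z_0,\bar z)\in\Re\times\Re^{l-1}$, $\omega(z):=\|\bar z\|-z_0$ and $K^l:=\{z\mid\omega(z)\le0\}$. The unit sphere in $\Re^{N+1}$ is $S^N$, the transposed Jacobian of $h$ is $\nabla h$, and $t^+:=\max\{0,t\}$. Smooth means $C^\infty$.

## 2 Second-Order Cone Descriptions of a Convex Body

Let $n\ge3$. An *oval* is a compact convex set $C\subset\Re^n$ with nonempty interior whose boundary $\Sigma$ is smooth and has positive definite second fundamental form $II$.

**Definition 1** *A description of an oval $C$ in $K^l$, $l\ge2$, is a smooth map $h:\Re^n\to\Re^l$ such that $c:=\omega\circ h$ is negative in the interior of $C$ and positive outside $C$, and such that $\bar h\ne0$ and $\nabla c\ne0$ on $\Sigma$.*

Equivalently, $C=h^{-1}(K^l)$ and every feasible point is nondegenerate in the sense of [3, 10]. We use a single cone because, for a product of cones, nondegeneracy allows only one active factor at a smooth boundary point.

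An *objective* is a smooth strongly convex function $f:\Re^n\to\Re$. We consider the NSOCP

$$\min\ f(x)\quad\text{s.t.}\quad h(x)\in K^l, \tag{1}$$

with Lagrangian $L(x,\eta):=f(x)-\eta^Th(x)$. Near $\Sigma$, put

$$\rho:=\|\bar h\|,\qquad \nu:=\bar h/\rho,\qquad \hat\mu:=-\nabla\omega(h)=(1,-\nu),\qquad E:=-\sum_j\hat\mu_j\nabla^2h_j .$$

The chain rule gives $\nabla h\,\hat\mu=-\nabla c$ and

$$\nabla^2c=E+\nabla h\,\nabla^2\omega(h)\,\nabla h^T=E+\rho\,\nabla\nu\nabla\nu^T. \tag{2}$$

The last term is the curvature term of Bonnans and Ramírez [3] for the multiplier $\hat\mu$. For $\xi$ tangent to $\Sigma$, (2) reads

$$\|\nabla c\|\,II(\xi,\xi)=\xi^TE\xi+\rho\,\|\nabla\nu^T\xi\|^2. \tag{3}$$

Since $C$ is convex, the minimizer $x^*$ is the only KKT point of (1). Its multiplier $\mu^*$ is unique. If $x^*\in\Sigma$, then $\mu^*=\mu_0^*\hat\mu(x^*)$ with $\mu_0^*=\|\nabla f(x^*)\|/\|\nabla c(x^*)\|$, and we put $E^*:=E(x^*)$. Otherwise $\mu^*=0$, and we put $E^*:=0$. In both cases,

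$$W^*:=\nabla^2_{xx}L(x^*,\mu^*)=\nabla^2f(x^*)+\mu_0^*E^*. \tag{4}$$

**Definition 2** *A description is osculating at $p\in\Sigma$ if $\xi^TE(p)\xi=0$ for every tangent vector $\xi$ at $p$. It is osculating if this holds at every $p\in\Sigma$.*

By (3), this means that the feasible set linearized at $p$ has the same second fundamental form at $p$ as $C$. A scalar inequality $c(x)\le0$ corresponds to $h=(1-c,1)$, which is nowhere osculating.

**Example 1** *Consider the geometric programming constraint*

$$c(x):=\log\sum_{i=1}^q\exp(a_i^Tx+b_i)\le0.$$

*Put $\pi_i:=\exp(a_i^Tx+b_i-c(x))$ and $h:=(4-c,4\sqrt{\pi_1},\dots,4\sqrt{\pi_q})$. Then $\omega\circ h=c$, $\rho=4$, and*

$$\rho\,\nabla\nu\nabla\nu^T=\sum_i\pi_i(a_i-\nabla c)(a_i-\nabla c)^T=\nabla^2c.$$

*Hence $E\equiv0$. Here $\nu$ is the square-root map familiar from information geometry* [2].

## 3 Sequential Quadratic Programming and Osculating Descriptions

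### 3.1 Algorithm

For a point $x$ and a symmetric positive definite matrix $M$, the subproblem is

$$\min_d\ \nabla f(x)^Td+\tfrac12d^TMd\quad\text{s.t.}\quad z:=h(x)+\nabla h(x)^Td\in K^l. \tag{5}$$

Its KKT conditions are

$$\nabla f(x)+Md=\nabla h(x)\mu,\qquad z,\mu\in K^l,\qquad\mu^Tz=0. \tag{6}$$

When $\bar z\ne0$, they imply $\mu=-\mu_0\nabla\omega(z)$. The merit function is $P_\alpha:=f+\alpha c^+$. We fix $\sigma\in(0,1/2)$, $\beta\in(0,1)$ and $\tau>0$ throughout.

**Algorithm 1** ([10])

**Step 0** *Take any $x^0\in\Re^n$ and $\alpha_0>0$, and let $k:=0$.*

**Step 1** *Select $M_k$ and compute a solution $(d^k,\mu^k)$ of (6) at $(x^k,M_k)$. Stop if $d^k=0$.*

**Step 2** *Let $\alpha_{k+1}:=\alpha_k$ if $\alpha_k\ge\mu_0^k$, and $\alpha_{k+1}:=\mu_0^k+\tau$ otherwise.*

**Step 3** *With $(x,d,M,\alpha)=(x^k,d^k,M_k,\alpha_{k+1})$, let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that*

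$$P_\alpha(x+td)-P_\alpha(x)\le-\sigma t\,d^TMd. \tag{7}$$

**Step 4** *Let $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.*

For $\mu\in K^l$ and any $w$, we have $\mu^Tw\ge-\mu_0\omega(w)$. Hence (6) gives, for $\alpha\ge\mu_0$,

$$\nabla f(x)^Td=-d^TMd-\mu^Th(x)\le-d^TMd+\alpha c(x)^+. \tag{8}$$

We call (5) *strictly feasible* if $\omega(h(x)+\nabla h(x)^T\tilde d)<0$ for some $\tilde d$. For every description, this holds for all $x$ in a neighborhood of $C$.

**Lemma 1** *Let $x$ range over a compact set on which (5) is strictly feasible, and $M$ over a compact set of positive definite matrices. Then (6) is solvable, and its solutions are uniformly bounded.*

**Proof** Solvability follows from strong convexity and Slater's condition. By compactness, $\tilde d$ can be taken from a finite set so that $\omega(h(x)+\nabla h(x)^T\tilde d)\le-\epsilon$ for a fixed $\epsilon>0$. Comparing the objective values of $d$ and $\tilde d$ bounds $d$. Then $\mu$ is bounded, because $\mu\in K^l$ and

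$$\epsilon\mu_0\le\mu^T(h(x)+\nabla h(x)^T\tilde d)=(\nabla f(x)+Md)^T(\tilde d-d).\qquad\blacksquare$$

### 3.2 Local Convergence

For given $h$, $f$ and $\alpha$, we state the two suppositions of [10] as follows.

**(H.1)** $W^*$ is positive definite.

**(H.2)** For all $(x,\eta)$ near $(x^*,\mu^*)$, the solution of (5) with $M=\nabla^2_{xx}L(x,\eta)$ satisfies (7) with $t=1$.

We also consider a weaker property, which leaves the choice of matrices free.

**(H.3)** For every sequence $x^k\to x^*$, there is a bounded sequence of positive definite matrices $M_k$ such that the solutions $d^k$ of (5) satisfy $x^k+d^k-x^*=o(\|x^k-x^*\|)$, and $P_\alpha(x^k+d^k)\le P_\alpha(x^k)$ for all large $k$.

We begin with two estimates. The first is of a standard type, and we prove it for completeness.

**Lemma 2** *Suppose (H.1) holds, and let $(d,\mu)$ solve (6). As $(x,M)\to(x^*,W^*)$,*

$$\|x+d-x^*\|+\|\mu-\mu^*\|=O\big(\|x-x^*\|(\|x-x^*\|+\|M-W^*\|)\big). \tag{9}$$

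*Moreover, for fixed $\alpha$, whenever $\mu_0\le\alpha$,*

$$P_\alpha(x+d)-P_\alpha(x)\le-d^TMd+\tfrac12d^T\nabla^2f(x^*)d+\tfrac\alpha2(d^TE^*d)^++o(\|d\|^2). \tag{10}$$

**Proof** The only solution of (6) at $(x^*,W^*)$ is $(0,\mu^*)$. Hence $(d,\mu)\to(0,\mu^*)$ by Lemma 1. Put $e:=x+d-x^*$ and $z^*:=h(x^*)$, and let $\epsilon$ be the quantity inside $O(\cdot)$ in (9). Taylor expansion and (6) give

$$z-z^*=\nabla h(x)^Te+O(\epsilon),\qquad Me=\nabla h(x)(\mu-\mu^*)+O(\epsilon). \tag{11}$$

If $x^*\notin\Sigma$, then eventually $\mu=\mu^*=0$ and $c(x+d)<0$, so both claims follow from (11) and (8).

Let $x^*\in\Sigma$. From $\mu=-\mu_0\nabla\omega(z)$, we obtain

$$\mu-\mu^*=(\mu_0-\mu_0^*)\hat\mu(x^*)+O(\|e\|+\epsilon).$$

Since $\nabla h(x)\hat\mu(x^*)\to-\nabla c(x^*)\ne0$, the second equation in (11) yields $\|\mu-\mu^*\|=O(\|e\|+\epsilon)$. Also,

$$(\mu-\mu^*)^T(z-z^*)=-\mu^Tz^*-\mu^{*T}z\le0.$$

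Therefore (11) gives $e^TMe\le O(\epsilon(\|e\|+\epsilon))$. Thus $\|e\|=O(\epsilon)$, which proves (9).

Expanding $h$ at $x$ and $\omega$ at $z$, we have

$$c(x+d)=\omega(z)+\tfrac12d^TE^*d+o(\|d\|^2). \tag{12}$$

Since $\omega(z)\le0$, (10) follows from (12), (8) and the expansion of $f$. ■

By (9), (H.1) and (H.2) imply (H.3), with $M_k=\nabla^2_{xx}L(x^k,\mu^*)$ for large $k$. If also $\mu_0^*<\alpha$, they imply local quadratic primal-dual convergence of Algorithm 1 with exact Hessians and penalty parameter $\alpha$. The next proposition gives a sufficient condition for them.

**Proposition 1** *Let $\delta$ be the least eigenvalue of $\nabla^2f(x^*)$. If $\mu_0^*<\alpha$ and $3\alpha\|E^*\|\le(1-2\sigma)\delta$, then (H.1) and (H.2) hold.*

**Proof** Put $a:=\alpha\|E^*\|$. By (4), $W^*\succeq(\delta-a)I\succ0$ and $\nabla^2f(x^*)\preceq W^*+aI$. Near $(x^*,\mu^*)$ we have $\mu_0<\alpha$, so (10) gives

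$$P_\alpha(x+d)-P_\alpha(x)+\sigma d^TMd\le\big[a-(\tfrac12-\sigma)(\delta-a)\big]\|d\|^2+o(\|d\|^2).$$

The bracket equals $(\frac32-\sigma)a-(\frac12-\sigma)\delta$, which is negative. ■

In the opposite direction, even (H.3) restricts the tangential part of $E$ from both sides.

**Lemma 3** *Let $\xi$ be a unit tangent vector at $p\in\Sigma$. Put $g:=\|\nabla c(p)\|$, $b:=II(\xi,\xi)$ and $\kappa:=\xi^TE(p)\xi/g$. For $\theta>0$, consider*

$$f(x):=-\frac\theta g\nabla c(p)^T(x-p)+\frac{\theta^2}2\|x-p\|^2, \tag{13}$$

*for which $x^*=p$ and $\mu_0^*=\theta/g$. If (H.3) holds, then*

$$-\theta\le\kappa\le\frac{\theta(2b+\theta)}{\alpha g}.$$

**Proof** Apply (H.3) to points $x=p+s\xi+o(s)$ of $\Sigma$, where $s\downarrow0$ along a sequence. Then $d=-s\xi+o(s)$ and $Md\to0$. By (6) and $\mu=-\mu_0\nabla\omega(z)$, we have $\mu_0\to\theta/g>0$. Hence eventually $\omega(z)=0=\omega(h(x))$.

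Put $a:=b-\kappa$. By (2) and (3), $a\ge0$, and $ga$ is the second derivative of $\omega$ at $h(p)$ in the direction $\nabla h(p)^T\xi$. Expand $\omega(z)$ about $h(x)$, and expand $\omega(h(x))$ about $z$ using $\nabla\omega(z)^Tz=0$. We obtain

$$\nabla c(x)^Td=-\tfrac12gas^2+o(s^2),\qquad\mu^Th(x)=\tfrac12\theta as^2+o(s^2).$$

The first equation gives $\nabla c(p)^Td=g(b-a/2)s^2+o(s^2)$, and so

$$\nabla f(x)^Td=-\theta(b-a/2+\theta)s^2+o(s^2).$$

The equality in (8) now shows that

$$0\le d^TMd=\theta(\kappa+\theta)s^2+o(s^2),$$

which is the lower bound.

The expansion (12) needs only $x\to p$ and $d\to0$. It gives $c(x+d)=\frac12g\kappa s^2+o(s^2)$. Hence

$$0\ge P_\alpha(x+d)-P_\alpha(x)\ge\tfrac12\big[\alpha g\kappa-\theta(2b-a+\theta)\big]s^2+o(s^2).$$

Since $a\ge0$, the upper bound follows. ■

Next we construct descriptions. Place the origin in the interior of $C$, and let $\gamma(x):=\inf\{t>0\mid x\in tC\}$. This function is smooth away from the origin. The restriction of $\nabla^2\gamma$ to the tangent spaces of $\Sigma$ is the Riemannian metric $G:=\|\nabla\gamma\|\,II$.

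**Lemma 4** *Let $\nu:\Sigma\to S^{l-2}$ and $\rho:\Sigma\to(0,\infty)$ be smooth. Then $C$ has a description in $K^l$ with the following properties:*

(i) *$c=\gamma-1$ wherever $\gamma\ge1/2$;*

(ii) *subproblem (5) is strictly feasible at every $x\in\Re^n$;*

(iii) *for $x\in\Sigma$, we have $E(x)x=0$, and $\xi^TE(x)\xi=G(\xi,\xi)-\rho\|d\nu(\xi)\|^2$ for tangent vectors $\xi$.*

**Proof** Extend $\nu$ and $\rho$ to $\Re^n\setminus\{0\}$ as positively homogeneous maps of degrees $0$ and $1$. Let $\chi:\Re\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Define

$$h:=(1,0)+\chi(\gamma)\,(\rho-\gamma,\ \rho\nu).$$

Then $c=\chi(\gamma)\gamma-1$, so $h$ is a description satisfying (i).

For (ii), take $\tilde d=0$ if $\gamma(x)<1$. If $\gamma(x)\ge1$, take $\tilde d=-x$. Euler's identity then gives $h(x)-\nabla h(x)^Tx=(1,0)$.

Finally, (iii) follows from (2), because homogeneity gives $\nabla^2\gamma(x)x=0$ and $\nabla\nu(x)^Tx=0$. ■

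A smooth map $\nu:\Sigma\to S^N$ is a *conformal immersion* of $(\Sigma,II)$ if there is a positive function $\lambda$ with $II(\xi,\xi)=\lambda\|d\nu(\xi)\|^2$ for all tangent vectors $\xi$. We can now state the characterization.

**Theorem 1** *Let $C$ be an oval, $l\ge2$ and $\alpha>0$. The following are equivalent.*

(a) *Some description of $C$ in $K^l$ satisfies (H.1) and (H.2) for every objective with $\mu_0^*<\alpha$.*

(b) *Some description of $C$ in $K^l$ satisfies (H.3) for every quadratic objective with $\mu_0^*<\alpha$.*

(c) *$C$ has an osculating description in $K^l$.*

(d) *$(\Sigma,II)$ has a conformal immersion into $S^{l-2}$.*

*When they hold, there is a description as in Lemma 4 with $E=0$ on $\Sigma$. It has the property in (a) for every $\alpha$.*

**Proof** We have seen that (a) implies (b). Letting $\theta\downarrow0$ in Lemma 3 shows that (b) implies (c). By (3), (c) implies (d), with $\nu=\bar h/\|\bar h\|$.

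Suppose (d) holds. Since $G$ is conformal to $II$, there is a smooth $\rho>0$ with $G(\xi,\xi)=\rho\|d\nu(\xi)\|^2$. Apply Lemma 4. At $x\in\Sigma$, the vector $x$ and the tangent space span $\Re^n$, so (iii) gives $E(x)=0$. Proposition 1 yields (a) for every $\alpha$. ■

### 3.3 Global Convergence

The global theory in [10] assumes solvable subproblems and bounded iterates and multipliers. For the description just constructed, these properties can be proved.

**Theorem 2** *Let $h$ be a description of an oval as in Lemma 4, with $E=0$ on $\Sigma$. For every objective $f$, every $x^0\in\Re^n$ and every $\alpha_0>0$, Algorithm 1 with $M_k:=\nabla^2f(x^k)$ is well defined. Either it stops at $x^*$, or $x^k\to x^*$, $t_k=1$ for all large $k$, and*

$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2).$$

**Proof** Step 1 is well defined by Lemma 4(ii). Since $\omega^+$ is convex and vanishes at $z$, we have $\omega(h(x)+t\nabla h(x)^Td)^+\le(1-t)c(x)^+$ for $t\in[0,1]$. As $\omega^+$ is Lipschitz continuous, (8) gives

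$$P_\alpha(x+td)-P_\alpha(x)\le-t\,d^TMd+\Lambda t^2\|d\|^2, \tag{14}$$

where $\Lambda$ is uniform over bounded sets of $(x,d,\alpha)$. Thus Step 3 is well defined. If the algorithm stops, it does so at the KKT point $x^*$. Suppose it does not stop.

After adding a constant, we may assume $f\ge0$. Since $\alpha_k$ is nondecreasing,

$$\frac{P_{\alpha_{k+1}}(x^{k+1})}{\alpha_{k+1}}\le\frac{P_{\alpha_{k+1}}(x^k)}{\alpha_{k+1}}\le\frac{P_{\alpha_k}(x^k)}{\alpha_k}.$$

Hence $c(x^k)\le P_{\alpha_0}(x^0)/\alpha_0$, and $\{x^k\}$ is bounded by Lemma 4(i). By Lemma 1, $\{(d^k,\mu^k)\}$ is bounded. Each change of $\alpha_k$ is at least $\tau$, so $\alpha_k$ is eventually constant.

By (14) and strong convexity, $t_k$ is bounded away from zero. Summing (7) shows that $d^k\to0$. Passing to the limit in (6), we see that every accumulation point is a KKT point. Thus $x^k\to x^*$.

Since $E^*=0$, we have $W^*=\nabla^2f(x^*)$ and $\|M_k-W^*\|=O(\|x^k-x^*\|)$. The right-hand side of (10) is then $-\frac12d^TMd+o(\|d\|^2)$. Hence $t_k=1$ for large $k$, and (9) gives the rate. ■

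## 4 Dimension of the Cone

### 4.1 Conformal Immersions of Hessian Metrics

The notation of this subsection is independent of the rest of the paper. Let $m\ge3$, $s:=m(m+1)/2$ and $N:=s-2$. For vector-valued maps $v,w$ of $y\in\Re^m$, put

$$B(v,w)_{ij}:=\tfrac12(\partial_iv^T\partial_jw+\partial_jv^T\partial_iw).$$

We shall show that, for generic $\phi$, the equation

$$\lambda B(u,u)=\nabla^2\phi \tag{15}$$

has no solution with $\lambda$ real-valued and $u$ valued in $\Re^N$. Counting unknowns cannot prove this. Indeed, $\nabla^2\phi=B(v,v)-B(w,w)$ for $v,w=\frac12(y\pm\nabla\phi)$, so $2m$ components suffice if the inner product may be indefinite. We instead differentiate (15) twice with respect to $\phi$ and use positivity of the inner product.

Let $\mathcal P_k$ be the space of polynomials in $y$ of degree at most $k$, and let $p_k:=\binom{m+k}m$ be its dimension. For a scalar, vector or matrix polynomial, $\operatorname{ord}$ denotes the least degree of a nonzero term, with $\operatorname{ord}0=\infty$. We write $X\equiv_kY$ if $\operatorname{ord}(X-Y)>k$.

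We order $\mathbb Z^m$ first by the sum $|a|$ of the entries and then lexicographically. This order is invariant under translation. The *first exponent* of a nonzero polynomial is the least exponent that occurs in it.

Cover the unit sphere of $\Re^N$ by $\Theta$ sets of diameter at most $1$. Two vectors in the same set have positive inner product. Since $p_j$ is a polynomial of degree $m$ in $j$ and $N+1<s$, we can choose successively positive integers $r$, $J$ and $k\ge r+2J$, depending only on $m$, such that

$$sp_r>(N+1)p_{r+1}, \tag{16}$$

$$p_{J+1}-2(m+1)>\Theta N(r+2)(J+1)^{m-1}, \tag{17}$$

$$sp_r\,(p_{k-r}-p_{k-r-2J})<p_{k-r}. \tag{18}$$

In the next two lemmas, $\lambda$ and $u$ are polynomials with $\lambda(0)B(u,u)(0)\succ0$. In particular $\lambda(0)>0$. The linearization of the left-hand side of (15) is

$$T(\zeta,v):=\zeta B(u,u)+2\lambda B(u,v).$$

The first lemma is a truncated form of the classical fact that a linear differential system with more equations than unknowns has a compatibility condition.

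**Lemma 5** *There is an operator on symmetric matrix polynomials,*

$$Q(S)=\sum_{i\le j}\ \sum_{|\beta|\le r}q_{ij\beta}(y)\,\partial^\beta S_{ij},\qquad q_{ij\beta}\in\mathcal P_{k-r},$$

*such that some $q_{ij\beta}$ has $\operatorname{ord}q_{ij\beta}\le k-r-2J$, and $Q(S)\equiv_{k-r}0$ whenever $S\equiv_kT(\zeta,v)$ for some polynomials $\zeta,v$.*

**Proof** The composition $Q\circ T$ is a differential operator of order at most $r+1$ in $N+1$ unknown functions. It has $(N+1)p_{r+1}$ polynomial coefficients, each linear in $Q$. Require all of them to be $\equiv_{k-r}0$. This imposes $(N+1)p_{r+1}p_{k-r}$ linear equations on $sp_rp_{k-r}$ unknowns. By (16), the solution space has dimension at least $p_{k-r}$.

By (18), the operators with $\operatorname{ord}q_{ij\beta}>k-r-2J$ for all $i,j,\beta$ form a space of smaller dimension. Choose a solution $Q$ outside that space. The last assertion holds because $Q$ lowers $\operatorname{ord}$ by at most $r$. ■

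The second lemma controls the variation of the conformal factor. It is the usual rigidity argument for conformal Killing fields.

**Lemma 6** *Let $\zeta\in\mathcal P_k$, $v$ and $\psi$ be polynomials with $T(\zeta,v)\equiv_k\nabla^2\psi$ and $\operatorname{ord}\zeta\ge2$. Then $\operatorname{ord}\zeta\ge\operatorname{ord}v$.*

**Proof** Suppose $j:=\operatorname{ord}\zeta<\operatorname{ord}v$. Then $2\le j\le k$. Let $\zeta_j\ne0$ be the part of $\zeta$ of degree $j$, and put $G_0:=B(u,u)(0)\succ0$. Only $\lambda(0)$ and the linear part of $u$ contribute to the terms of degree $j$ in $2\lambda B(u,v)$. Comparing terms of degree $j$, we therefore obtain

$$\zeta_jG_0=\nabla V+\nabla V^T$$

for some polynomial map $V:\Re^m\to\Re^m$.

Let $w_1,w_2,w_3$ be orthonormal for $G_0$. Write $D_i$ for differentiation along $w_i$, and put $V_i:=w_i^TV$. Then $\zeta_j=2D_1V_1=2D_2V_2$ and $D_1V_2+D_2V_1=0$. Hence

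$$D_1^2\zeta_j+D_2^2\zeta_j=2D_1D_2(D_1V_2+D_2V_1)=0.$$

The same holds for the other two pairs, so $D_1^2\zeta_j=0$. The direction $w_1$ is arbitrary. Thus $\zeta_j$ is affine, contrary to $j\ge2$. ■

From these lemmas, we obtain the obstruction.

**Theorem 3** *Let $m\ge3$ and $N=m(m+1)/2-2$. There are an integer $k$ and a nonzero polynomial $R$, whose variables are the Taylor coefficients of degrees $2,\dots,k+2$ at the origin, with the following property. If $\phi$, $\lambda$ and the $\Re^N$-valued map $u$ are smooth and satisfy (15) near the origin, and $\nabla^2\phi(0)\succ0$, then $R(\phi)=0$.*

**Proof** Take $k$ as above. Let $\Phi$ be the space of polynomials with terms of degrees $2,\dots,k+2$. Let $Y$ be the set of $\phi\in\Phi$ with $\nabla^2\phi(0)\succ0$ for which

$$\lambda B(u,u)\equiv_k\nabla^2\phi \tag{19}$$

has a solution $(\lambda,u)\in\mathcal P_k\times\mathcal P_{k+1}^N$. By the Tarski–Seidenberg theorem, $Y$ is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. It therefore suffices to show that $Y$ has empty interior.

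Suppose not. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on a nonempty open set is $C^2$ on some nonempty open subset [5, Chapters 6 and 7]. Hence, on an open subset of $\Phi$, a solution $(\lambda,u)$ of (19) can be chosen as a $C^2$ function of $\phi$.

Fix $\phi$ in this subset. Let $(\lambda_\psi,u_\psi)$ be the derivative of $(\lambda,u)$ in the direction $\psi\in\Phi$. Differentiating (19) once gives

$$T(\lambda_\psi,u_\psi)\equiv_k\nabla^2\psi. \tag{20}$$

The right-hand side of (19) is linear in $\phi$. A second differentiation, in the direction $\psi'$, therefore shows that

$$S:=2\lambda B(u_\psi,u_{\psi'})+2\lambda_\psi B(u,u_{\psi'})+2\lambda_{\psi'}B(u,u_\psi) \tag{21}$$

satisfies $S\equiv_k-T(\lambda_{\psi\psi'},u_{\psi\psi'})$. With $Q$ from Lemma 5, we have

$$Q(S)\equiv_{k-r}0\qquad\text{for all }\psi,\psi'\in\Phi. \tag{22}$$

We derive a contradiction in three steps.

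(i) *The variations have many first exponents.* Let $\Psi$ be the space of $\psi\in\Phi$ of degree at most $J+1$ with $\operatorname{ord}\lambda_\psi\ge2$. Then $\dim\Psi\ge p_{J+1}-2(m+1)$.

Let $0\ne\psi\in\Psi$. Lemma 6 gives $\operatorname{ord}\lambda_\psi\ge\operatorname{ord}u_\psi$. Thus $\operatorname{ord}T(\lambda_\psi,u_\psi)\ge\operatorname{ord}u_\psi-1$, whereas $\operatorname{ord}\nabla^2\psi\le J-1$. By (20), $u_\psi\ne0$ and $\operatorname{ord}u_\psi\le J$.

Let $A\subset\{0,\dots,J\}^m$ be the set of first exponents of these $u_\psi$. The linear map that sends $\psi$ to the coefficients of $u_\psi$ at the exponents in $A$ is injective. Hence $N\cdot\#A\ge\dim\Psi$. For each $a\in A$, choose $\psi_a\in\Psi$ with

$$u_{\psi_a}=\xi_ay^a+\text{terms with larger exponents},\qquad\|\xi_a\|=1.$$

By (17) and the pigeonhole principle, there is a subset $A'\subset A$ such that

$$\#A'>(r+2)(J+1)^{m-1},\qquad\xi_a^T\xi_{a'}>0\quad(a,a'\in A'). \tag{23}$$

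(ii) *These exponents satisfy a polynomial equation.* Take $\psi=\psi_a$ and $\psi'=\psi_{a'}$ with $a,a'\in A'$. By Lemma 6, the last two terms of (21) contain only monomials of degree at least $|a|+|a'|-1$. With $e_i$ the coordinate vectors, it follows that

$$S_{ij}=\lambda(0)\,\xi_a^T\xi_{a'}\,(a_ia'_j+a_ja'_i)\,y^{a+a'-e_i-e_j}+\text{terms with larger exponents}.$$

If the displayed exponent has a negative entry, its coefficient is zero, so the formula remains valid among Laurent polynomials.

Expand $Q(S)$ into terms $q_{ij\beta\gamma}\,y^\gamma\partial^\beta S_{ij}$ with nonzero real coefficients. Call $\gamma-\beta-e_i-e_j$ the *shift* of such a term, and let $b$ be the least shift. It does not depend on $a,a'$, and Lemma 5 gives $|b|\le k-r-2J$. Put

$$[t]_\beta:=\prod_{i}t_i(t_i-1)\cdots(t_i-\beta_i+1),\qquad F_{ij}(t):=\sum_{\gamma-\beta-e_i-e_j=b}q_{ij\beta\gamma}\,[t-e_i-e_j]_\beta .$$

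The coefficient of $y^{a+a'+b}$ in $Q(S)$ is $\lambda(0)\,\xi_a^T\xi_{a'}\,F(a,a')$, where

$$F(a,a'):=\sum_{i\le j}(a_ia'_j+a_ja'_i)\,F_{ij}(a+a').$$

Since $|a+a'+b|\le k-r$, (22) and (23) show that $F$ vanishes on $A'\times A'$.

(iii) *The equation has too many solutions.* The degree of $F$ is at most $r+2$. A nonzero polynomial of that degree in $m$ variables has at most $(r+2)(J+1)^{m-1}$ zeros in $\{0,\dots,J\}^m$ [18]. Applying this first to $a$ and then to $a'$, we conclude from (23) that $F$ is the zero polynomial.

The part of $F(a,t-a)$ that is quadratic in $a$ equals $-2\sum_{i\le j}F_{ij}(t)a_ia_j$. Hence every $F_{ij}$ is zero. However, the polynomials $[t]_\beta$ are linearly independent, each $\beta$ occurs at most once in the sum defining $F_{ij}$, and at least one of these sums is nonempty. This is a contradiction. ■

### 4.2 Descriptions for All Objectives

Let $l(C)$ be the least $l$ for which the conditions of Theorem 1 hold. We use three known results.

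- Every smooth metric on $S^2$ is conformally diffeomorphic to the round metric (the uniformization theorem).
- Every smooth closed Riemannian $m$-manifold has a smooth isometric embedding in Euclidean space of dimension $m(m+1)/2+\max\{2m,m+5\}$ (Nash [16], with the dimension due to Günther [8]).
- Every point of an analytic Riemannian $m$-manifold, $m\ge2$, has a neighborhood that embeds conformally in $\Re^{m(m+1)/2-1}$ (Jacobowitz and Moore [9]).

We give the set of ovals the $C^\infty$ topology of their support functions. Let $p(C)$ be the point of $C$ with the least last coordinate.

**Theorem 4**

(a) *Every oval in $\Re^3$ has $l(C)=4$.*

(b) *Every oval in $\Re^n$ has $n+1\le l(C)\le\binom n2+\max\{2n,n+6\}$.*

(c) *For $n\ge4$, there is an open dense set of ovals for which no description in $K^l$ with $l\le\binom n2$ is osculating throughout a neighborhood of $p(C)$ in $\Sigma$. These ovals have $l(C)\ge\binom n2+1$.*

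(d) *If $\Sigma$ is analytic and $p\in\Sigma$, then $C$ has a description with $l=\binom n2+1$ such that $E=0$ on a neighborhood of $p$ in $\Sigma$.*

**Proof** Put $m:=n-1$, so that $m(m+1)/2=\binom n2$. An immersion of $\Sigma$ into $S^{l-2}$ requires $l\ge n+1$. Inverse stereographic projection maps $\Re^N$ conformally into $S^N$. Hence (a) and (b) follow from Theorem 1 and the first two results above.

For (d), take the local conformal embedding given by the third result. After shrinking its domain, extend it to a smooth map on $\Sigma$, and compose it with inverse stereographic projection to obtain $\nu$. Choose $\rho>0$ with $G(\xi,\xi)=\rho\|d\nu(\xi)\|^2$ near $p$, and apply Lemma 4.

For (c), write $\Sigma$ near $p(C)$ as the graph $p(C)+(y,\phi(y))$. Then $\phi(0)=0$, $\nabla\phi(0)=0$, and

$$II=(1+\|\nabla\phi\|^2)^{-1/2}\,\nabla^2\phi.$$

Consider the ovals with $R(\phi)\ne0$, where $R$ is given by Theorem 3. They form an open set, because the Taylor coefficients of $\phi$ depend continuously on $C$. They form a dense set, because we can add to $\phi$ any sufficiently small element of $\Phi$ multiplied by a fixed cutoff function. This yields a nearby oval with the same point $p(C)$.

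Suppose a description with $l\le\binom n2$ is osculating near $p(C)$. By (3), $\nu$ is conformal there. Compose it with a stereographic projection, and append zero components if necessary. This gives a solution of (15) with $N=\binom n2-2$, so $R(\phi)=0$. ■

Thus $l(C)=n^2/2+O(n)$ for generic ovals. For the analytic ovals in the set of part (c), the least dimension that works near $p(C)$ is exactly $\binom n2+1$.

### 4.3 Objectives with a Prescribed Modulus of Convexity

The quadratic growth disappears if the description may depend on a bound for the conditioning. For $\delta\in(0,1]$, let $\mathcal F_\delta$ be the set of objectives with $\nabla^2f\succeq\delta I$ and $\|\nabla f(x^*)\|\le1$. Fix $\alpha>0$. We say that a description *serves* $\mathcal F_\delta$ if $\mu_0^*<\alpha$, (H.1) and (H.2) hold for every $f\in\mathcal F_\delta$.

We use the following known results.

- If a closed Riemannian $m$-manifold has a smooth immersion into $\Re^{m+1}$ that strictly shortens all tangent vectors, then it has a $C^1$ isometric immersion into $\Re^{m+1}$ (Nash [15], Kuiper [11]).
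- A sequence of quasiconformal homeomorphisms of $S^m$, $m\ge2$, with bounded dilatations and with prescribed distinct values at three points, has a subsequence converging uniformly to a homeomorphism. The maximal dilatation is lower semicontinuous under locally uniform convergence to a homeomorphism [19].
- A $1$-quasiconformal homeomorphism between smooth Riemannian manifolds of dimension at least three is a smooth conformal diffeomorphism (Lelong-Ferrand; see [12, Theorem 4.4]).

**Theorem 5** *Let $C$ be an oval in $\Re^n$.*

(a) *For every $\delta\in(0,1]$, some description in $K^{n+2}$ serves $\mathcal F_\delta$.*

(b) *Let $n\ge4$. If for every $\delta\in(0,1]$ some description in $K^{n+1}$ serves $\mathcal F_\delta$, then $l(C)=n+1$. In particular, $K^{n+2}$ cannot be replaced by $K^{n+1}$ in (a) for the ovals of Theorem 4(c).*

**Proof** (a) A small multiple of the inclusion $\Sigma\subset\Re^n$ strictly shortens tangent vectors with respect to $G$. Hence $(\Sigma,G)$ has a $C^1$ isometric immersion into $\Re^n$. Approximating it in $C^1$, we obtain for every $\epsilon>0$ a smooth map $u:\Sigma\to\Re^n$ with

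$$\big|G(\xi,\xi)-\|du(\xi)\|^2\big|\le\epsilon\|\xi\|^2.$$

Let $\nu:\Sigma\to S^n$ be $u$ followed by inverse stereographic projection, and put $\rho:=(1+\|u\|^2)^2/4$. Then $\rho\|d\nu(\xi)\|^2=\|du(\xi)\|^2$. Lemma 4 gives a description $h$ in $K^{n+2}$ with $\|E\|\le\Lambda\epsilon$ on $\Sigma$, where $\Lambda$ does not depend on $\epsilon$.

Fix $t$ with $t\alpha\min_\Sigma\|\nabla\gamma\|>1$. The description $th$ has $\mu_0^*<\alpha$ and $\|E^*\|\le t\Lambda\epsilon$ for all $f\in\mathcal F_\delta$. For small $\epsilon$, Proposition 1 applies.

(b) Let $h$ serve $\mathcal F_\delta$. The function (13) belongs to $\mathcal F_\delta$ for $\sqrt\delta\le\theta\le1$. The choice $\theta=1$ shows that $\alpha g>1$. Lemma 3 with $\theta=\sqrt\delta$ then gives $|\kappa|\le\sqrt\delta\,(2b+1)$. By (3), and since $II$ is uniformly positive definite,

$$\Big|II(\xi,\xi)-\frac\rho{\|\nabla c\|}\|d\nu(\xi)\|^2\Big|\le\Lambda'\sqrt\delta\;II(\xi,\xi),$$

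where $\Lambda'$ depends only on $C$. For small $\delta$, the map $\nu:\Sigma\to S^{n-1}$ is therefore a local diffeomorphism. It is a covering of a simply connected space, and hence a diffeomorphism. Its dilatation with respect to $II$ tends to $1$ as $\delta\to0$.

Identify $\Sigma$ with a sphere by a fixed diffeomorphism, and normalize these maps at three points by Möbius transformations of the target. Along some sequence $\delta\to0$, they converge uniformly to a homeomorphism. Lower semicontinuity, applied in charts that are arbitrarily close to isometries, shows that the limit is $1$-quasiconformal with respect to $II$. It is thus a smooth conformal diffeomorphism, and Theorem 1 gives $l(C)=n+1$. ■

## 5 Concluding remarks

For smooth positively curved convex bodies and strongly convex objectives, the two suppositions behind the fast convergence of Algorithm 1 can be secured by the choice of description alone. Securing them for all objectives amounts to a conformal immersion of the boundary, and generically takes a cone of dimension $n^2/2+O(n)$. For each class $\mathcal F_\delta$, dimension $n+2$ is enough.

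The negative results concern single steps from points arbitrarily close to a solution. They do not say that a whole run must remain slow. The general constructions rely on immersion theorems, and we make no claim about the cost of computing them. For $n\ge4$, a gap of order $n$ remains between our bounds on the generic value of $l(C)$. We also do not know whether auxiliary variables, or descriptions that are only twice differentiable, permit a smaller cone.
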